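# A SHARP SPECTRAL THRESHOLD FOR POLARIZATION IN GEOMETRIC OPINION DYNAMICS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the geometric opinion dynamics of Anonymous (2026), in which agents on a network hold unit vectors in $\mathbb R^d$. That work shows that every accumulation point of a trajectory is a fixed point. We prove that every trajectory converges, and we give a sharp spectral condition for the limit to be polarized. If the network Laplacian has condition number below

$$\kappa_d=\frac{3(d+2)}{2(d+1)},$$

then almost every trajectory polarizes at a geometric rate. The constant is optimal for nonnegative weights when $d\le4$, and in every dimension when signed weights are allowed. Since $\kappa_d>3/2$, a single condition covers all dimensions. We also prove polarization on community networks with arbitrarily large condition number. These include assortative stochastic block models with equal communities, down to the connectivity threshold and in all dimensions at once.

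## 1 Introduction

Geometric models of opinion dynamics explain polarization through biased assimilation: people move toward views they already favor and away from views they oppose. An opinion on $d$ topics is a unit vector, and the inner product of two opinions sets the sign and strength of their interaction (Hązła et al., 2019). Anonymous (2026) placed this rule on a network with weights $w_{ij}$, where all $N$ agents update simultaneously:

$$O_{t+1}=F(O_t),\qquad F_i(O)=\mathcal N\Big(o_i+\sum_jw_{ij}\langle o_i,o_j\rangle o_j\Big),\qquad \mathcal N(x)=x/|x|.\tag{1}$$

Their Theorem 2.1 concerns symmetric stochastic weights. It states that an alignment energy converges monotonically and that all accumulation points are fixed. It leaves open whether the opinions converge and whether they polarize, and the same paper exhibits non-polarized local maximizers on cycles. Which networks, then, force polarization?

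Our first contribution is convergence of every trajectory, almost always to a fixed point with negative semidefinite Hessian (Section 2). Our second and main contribution is the threshold $\kappa_d$ (Section 3). Below it, all such fixed points are polarized. Arbitrarily close above it, there are networks on which an open set of initial opinions never polarizes. These networks have nonnegative weights for $d\le4$, and may have signed weights for $d\ge5$. Our third contribution concerns strong community structure, which the condition number does not cover (Section 4). Anonymous (2026) showed that strict local maximizers of an exact mean-field block model are polarized. We obtain almost-everywhere polarization for all stochastic networks close to that model in operator norm, including sparse random ones.

### 1.1 Related Work

Polarization in geometric models has been proved under common random influences (Hązła et al., 2019; Gaitonde et al., 2021) and under random pairwise meetings in which any two agents can interact (Alidou et al., 2024; 2025). The energy behind (1) is a consensus energy on real projective space. On the complete graph its local maximizers are polarized (Sarlette & Sepulchre, 2009), as are its second-order critical points (Criscitiello et al., 2024, Theorem 9). Connectivity alone is insufficient, because projective space is not simply connected (Markdahl, 2021). This separates the problem from purely attractive dynamics on higher-dimensional spheres, studied in discrete time by Thunberg & Sidorenko (2026).

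For $d=2$, doubling angles gives the Kuramoto energy, whose landscape has been studied on dense, random and expander graphs (Ling et al., 2019; Abdalla et al., 2022; Lepsveridze & Zhang, 2026). Closest to our work, Rakoto Endor & Waldspurger (2024) proved that condition number below $2$ excludes non-synchronized second-order critical points. McRae (2025) allowed diagonal preconditioning and proved sharpness on unweighted graphs. The landscape threshold $\kappa_2=2$ is therefore theirs, and we follow their strategy of comparing Laplacian quadratic forms. Their higher-dimensional theorems concern energies linear in $\langle o_i,o_j\rangle$ and do not cover (1). To our knowledge, the thresholds for $d\ge3$ are new, and the result for strong communities is new even for $d=2$.

## 2 Convergence of Geometric Opinion Dynamics

### 2.1 Formulation

Let $N,d\ge2$ and $\mathcal M=(\mathbb S^{d-1})^N$. A *network* is a real matrix $W$, together with a positive probability vector $r$, such that

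$$a_{ij}:=r_iw_{ij}=r_jw_{ji},\qquad \sum_j|w_{ij}|\le1,\qquad \sum_jw_{ij}\ge0.$$

For symmetric $W$ we take $r$ uniform. A network is *stochastic* if it is nonnegative with unit row sums, and we then write its eigenvalues as $1=\lambda_1\ge\dots\ge\lambda_N$. Symmetric stochastic networks are the setting of Anonymous (2026). Our definition also admits random-walk weights on irregular graphs and some antagonistic ties.

We write $|\cdot|$ for Euclidean and Frobenius norms, and set

$$P_i=o_io_i^\top,\quad x_{ij}=\langle o_i,o_j\rangle^2,\quad M_i=\sum_jw_{ij}P_j,\quad \alpha_i=o_i^\top M_io_i,\quad g_i=M_io_i-\alpha_io_i.$$

The negative entries in a row of $W$ sum to at least $-1/2$. Hence $\alpha_i\ge-1/2$, and

$$F_i(O)=\mathcal N\big(o_i+g_i/(1+\alpha_i)\big)\tag{2}$$

is analytic on $\mathcal M$. The energy $\phi(O)=\sum_{i,j}a_{ij}x_{ij}$ has Riemannian gradient $(4r_ig_i)_i$, so its critical points are exactly the fixed points.

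**Definition 2.1.** *A configuration is polarized if $o_i=\pm o_j$ for all $i,j$. A network polarizes in dimension $d$ if the trajectory from almost every $O_0\in\mathcal M$ converges to a polarized configuration.*

This definition includes consensus. However, $F$ commutes with flipping any one opinion. From a uniformly random start, a polarizing network therefore reaches consensus with probability only $2^{1-N}$, by the symmetry argument of Hązła et al. (2019).

For functions $f,f'$ from the agents to a Euclidean space, put $\langle f,f'\rangle_r=\sum_ir_i\langle f_i,f_i'\rangle$, with norm $\|f\|$. The operator $W$ is self-adjoint for this inner product and has norm at most $1$. With $A=(a_{ij})$ and $L=\operatorname{diag}(A\mathbf 1)-A$, define

$$\mathcal E(f,f')=\sum_{i,j}L_{ij}\langle f_i,f_j'\rangle,\qquad \mathcal E(f)=\mathcal E(f,f)=\tfrac12\sum_{i,j}a_{ij}|f_i-f_j|^2.$$

### 2.2 Second-Order Conditions for the Energy

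For a tangent vector $u$, so that $u_i\perp o_i$, write $\dot P_i=u_io_i^\top+o_iu_i^\top$. We call a fixed point *second-order* if the Hessian of $\phi$ is negative semidefinite there.

**Lemma 2.1 (Second-order conditions).** *At a fixed point, half the Hessian form is*

$$Q(u)=\langle\dot P,W\dot P\rangle_r-2\sum_ir_i\,u_i^\top(\alpha_iI-M_i)u_i.\tag{3}$$

*At a second-order fixed point,*

$$\sum_{i,j}a_{ij}(1-x_{ij})(1-2x_{ij})\le0,\tag{4}$$

*and $o_i$ is a top eigenvector of $M_i$ whenever $w_{ii}\ge0$.*

*Proof Sketch.* We average $Q$ over a Gaussian tangent direction, a device used by McRae & Boumal (2024), among others. The dimension cancels. For $d=2$, (4) is the stability inequality of Ling et al. (2019). The full proof is in Appendix A. □

### 2.3 Uniform Ascent and Convergence of Trajectories

**Lemma 2.2 (Uniform ascent).** *For every network and every $O\in\mathcal M$,*

$$\phi(F(O))-\phi(O)\ge\tfrac14\|g\|^2,\qquad |F_i(O)-o_i|\le2|g_i|.$$

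The coefficient in the ascent bound of Anonymous (2026) can approach zero when some agent has no self-weight. A uniform coefficient allows us to control the length of the trajectory.

**Theorem 2.1 (Convergence of trajectories).** *For every network and every $d\ge2$:*

1. *Every trajectory has nondecreasing energy and finite length, and converges to a fixed point $O_\infty$.*
2. *For almost every $O_0$, the limit is a second-order fixed point.*
3. *If $\mathcal E$ is positive on nonconstant functions and $O_\infty$ is polarized, then $\limsup_t|O_t-O_\infty|^{1/t}\le\varrho$ for some $\varrho=\varrho(W)<1$. For stochastic networks one can take $\varrho=(1+\lambda_2)/2$.*

*Proof Sketch.* Part 1 follows the Łojasiewicz method of Absil et al. (2005). Part 2 follows the saddle-avoidance scheme of Lee et al. (2019). Since $DF$ can be singular, we show instead that preimages of null sets are null, as in Muşat & Boumal (2025). Part 3 is a linearization. Appendix B proves the lemma and the theorem. □

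## 3 The Spectral Threshold for Polarization

### 3.1 Polarization Below the Threshold

**Definition 3.1.** *The condition number $\kappa(W)$ is the infimum of $\lambda_+/\lambda_-$ over $0<\lambda_-\le\lambda_+$ and positive probability vectors $\pi$ such that*

$$\lambda_-\operatorname{Var}_\pi(f)\le\mathcal E(f)\le\lambda_+\operatorname{Var}_\pi(f)\quad\text{for all }f\in\mathbb R^N.\tag{5}$$

*If there is no such choice, $\kappa(W)=\infty$.*

Uniform $\pi$ gives the ratio of the largest to the second smallest eigenvalue of $L$. The freedom in $\pi$ is the preconditioning of McRae (2025). For a connected stochastic network, $\pi=r$ gives $\kappa(W)\le(1-\lambda_N)/(1-\lambda_2)$.

**Theorem 3.1 (Spectral threshold).** *If $\kappa(W)<\kappa_d=\frac{3(d+2)}{2(d+1)}$, then every second-order fixed point in dimension $d$ is polarized. Consequently, almost every trajectory converges at a geometric rate to a polarized configuration.*

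*Proof Sketch.* Inequality (4) forces the traceless part of $o_i^{\otimes4}$ to have a large value of $\mathcal E$. The fixed-point equations let us subtract a correction depending on the mean of the $P_i$. The corrected tensor has small variance, which contradicts (5) unless all $P_i$ coincide. The full proof is in Appendix C. □

For a stochastic network, write $\lambda(W)=\max(\lambda_2,-\lambda_N)$.

**Corollary 3.1 (Explicit expansion bound).** *A stochastic network polarizes in dimension $d$ if $\lambda(W)<\frac{d+4}{5d+8}$. In particular, $\lambda(W)\le1/5$ suffices in every dimension.*

*Proof.* We have $\kappa(W)\le\frac{1+\lambda(W)}{1-\lambda(W)}$ and $\frac{\kappa_d-1}{\kappa_d+1}=\frac{d+4}{5d+8}>\frac15$. □

For fixed $k$, a random $k$-regular graph with weights $1/k$ has $\lambda(W)\le2\sqrt{k-1}/k+o(1)$ with high probability (Friedman, 2008). It therefore polarizes with high probability in dimension three when $k\ge43$, and in all dimensions when $k\ge99$.

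### 3.2 Non-Polarizing Networks Above the Threshold

We say that a network *fails* in dimension $d$ if there is a nonempty open set of initial configurations none of whose trajectories polarizes.

**Theorem 3.2 (Sharpness).** *Let $\varepsilon>0$.*

1. *For every $d\ge2$, some symmetric network with $\kappa(W)<\kappa_d+\varepsilon$ fails in all dimensions $d'\ge d$.*
2. *For $d\in\{2,3,4\}$, this network can be chosen stochastic, with $(1-\lambda_N)/(1-\lambda_2)<\kappa_d+\varepsilon$.*
3. *For $d\in\{2,3\}$, it can in addition satisfy $\lambda(W)<\frac{d+4}{5d+8}+\varepsilon$.*

*Proof Sketch.* We place the opinions on a spherical design, generalizing the twisted states of Wiley et al. (2006), and prescribe the action of $W$ on spherical harmonics. Above the threshold, the design is a strict local maximizer modulo rotations. The full proof is in Appendix D. □

For symmetric stochastic networks, the thresholds are therefore as follows.

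| Dimension | $2$ | $3$ | $4$ | $d\ge5$ |
|---|---|---|---|---|
| Threshold for $\kappa(W)$ | $2$ | $15/8$ | $9/5$ | in $[\kappa_d,\,9/5]$ |
| Threshold for $\lambda(W)$ | $1/3$ | $7/23$ | in $[2/7,\,7/23]$ | in $[\frac{d+4}{5d+8},\,7/23]$ |

## 4 Polarization on Community Networks

Partition the agents into communities $B_1,\dots,B_K$ with masses $\pi_s=\sum_{i\in B_s}r_i$. Write $\mathbb E$ for the mean under $r$ and $\mathbb E_s$ for the conditional mean on $B_s$. The mean-field network with community strength $\theta\in[0,1)$ is

$$(W_\theta f)_i=(1-\theta)\,\mathbb Ef+\theta\,\mathbb E_sf,\qquad i\in B_s.$$

For uniform $r$ and equal communities, this is the clustered model of Anonymous (2026). With at least two communities of size at least two, its condition number diverges as $\theta\to1$.

**Theorem 4.1 (Community networks).** *For every $\theta\in[0,1)$ and $\pi_0>0$ there is $\varepsilon_0>0$, independent of $N$ and $d$, with the following property. Let $W$ be a stochastic network with a partition such that all $\pi_s\ge\pi_0$ and $\|W-W_\theta\|_{L^2(r)\to L^2(r)}\le\varepsilon_0$. Then all second-order fixed points are polarized, and $W$ polarizes at a geometric rate in every dimension.*

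*Proof Sketch.* Perturbing one community at a time shows that each community concentrates near one axis, and then that the axes are close. Both errors are small multiples of the total spread of the $P_i$, so that spread is zero. The full proof is in Appendix E. □

**Corollary 4.1 (Sparse block models).** *Fix $K\ge1$, $\tau\in(0,1]$ and $\delta>0$. Sample a graph on $K$ equal communities with independent edges, of probability $p$ within communities and $\tau p$ between them. Suppose that*

$$\Delta:=Np\,\frac{1+(K-1)\tau}{K}\ge(1+\delta)\log N.$$

*With probability tending to one, every network whose matrix $A$ agrees off the diagonal with a positive multiple of the adjacency matrix polarizes in every dimension.*

This covers random-walk weights. It also covers the symmetric stochastic weights $I-L_G/\deg_{\max}$, where $L_G$ is the graph Laplacian. The constant in front of $\log N$ is optimal, since for $\Delta\le(1-\delta)\log N$ there is an isolated agent with high probability. For $K=1$ and $d=2$, the underlying landscape statement is due to Abdalla et al. (2022).

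## 5 Conclusion and Future Work

The dynamics (1) converges on every network considered here. It polarizes almost surely below the condition number $\kappa_d$ and near mean-field community networks. Our threshold is exact for signed weights in all dimensions and for nonnegative weights up to dimension four. For nonnegative weights and $d\ge5$, we have only located it in $[\kappa_d,9/5]$. The rates we prove are asymptotic, and bounding the time spent near saddle points also remains open.

## A Proof of the Second-Order Conditions

*Proof of Lemma 2.1.* Along the curve $\mathcal N(o_i+tu_i)$,

$$P_i(t)=P_i+t\dot P_i+t^2(u_iu_i^\top-|u_i|^2P_i)+O(t^3).$$

The coefficient of $t^2$ in $\phi=\langle P,WP\rangle_r$ is (3).

Take $u_i=(I-P_i)\Gamma o_i$, where the matrix $\Gamma$ has independent standard Gaussian entries. Put $c=\langle o_i,o_j\rangle$ and $x=c^2$. From $\mathbb E_\Gamma u_iu_j^\top=c(I-P_i)(I-P_j)$ we obtain

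$$\mathbb E_\Gamma\langle u_i,u_j\rangle=c(d-2+x),\quad \mathbb E_\Gamma\langle u_i,o_j\rangle\langle u_j,o_i\rangle=-x(1-x),\quad \mathbb E_\Gamma\langle u_i,o_j\rangle^2=1-x.$$

It follows that

$$\mathbb E_\Gamma\langle\dot P_i,\dot P_j\rangle=2x_{ij}(d-3+2x_{ij}),\qquad \mathbb E_\Gamma\, u_i^\top(\alpha_iI-M_i)u_i=\sum_jw_{ij}(dx_{ij}-1).$$

Thus $\mathbb E_\Gamma Q=2\sum a_{ij}(2x_{ij}^2-3x_{ij}+1)$, which proves (4).

Finally, for $u$ supported on agent $i$, the inequality $Q(u)\le0$ reads $u_i^\top(\alpha_iI-M_i)u_i\ge w_{ii}|u_i|^2$. Together with $M_io_i=\alpha_io_i$, this proves the last claim. □

## B Proof of the Convergence Theorem

*Proof of Lemma 2.2.* Let $\psi_i$ be the angle between $o_i$ and $F_i(O)$, and let $\delta_i$ be the change in $P_i$. Then $\tan\psi_i=|g_i|/(1+\alpha_i)$ and $|\delta_i|^2=2\sin^2\psi_i$. If $g_i\ne0$, put $n=g_i/|g_i|$ and $\beta=n^\top M_in$. Since $F_i(O)=\cos\psi_i\,o_i+\sin\psi_i\,n$,

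$$\langle M_i,\delta_i\rangle=(\beta-\alpha_i)\sin^2\psi_i+2|g_i|\sin\psi_i\cos\psi_i=(2+\alpha_i+\beta)\sin^2\psi_i.$$

Here $\alpha_i+\beta=\sum_jw_{ij}(x_{ij}+\langle n,o_j\rangle^2)\ge-1/2$. Therefore

$$\phi(F(O))-\phi(O)=2\langle M,\delta\rangle_r+\langle\delta,W\delta\rangle_r\ge(3-2)\sum_ir_i\sin^2\psi_i.$$

To finish, note that $\sin\psi_i=|g_i|/|(I+M_i)o_i|\ge|g_i|/2$ and $|F_i(O)-o_i|\le\tan\psi_i\le2|g_i|$. □

*Proof of Theorem 2.1.* **Part 1.** The energy increases to a limit $\phi_\infty$. Put $e_t=\phi_\infty-\phi(O_t)$. If some $e_t$ vanishes, Lemma 2.2 shows that the trajectory is constant from then on.

Otherwise, we use the Łojasiewicz inequality: near any point $y$, an analytic function satisfies $|\phi-\phi(y)|^\vartheta\le C|\operatorname{grad}\phi|$ for some $\vartheta\in(0,1)$ and $C>0$ (see Absil et al., 2005). Cover the compact set $\{\phi=\phi_\infty\}$ by finitely many such neighborhoods. This gives common constants with $e_t^\vartheta\le C\|g(O_t)\|$ for all large $t$. By concavity and Lemma 2.2,

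$$e_t^{1-\vartheta}-e_{t+1}^{1-\vartheta}\ge(1-\vartheta)e_t^{-\vartheta}(e_t-e_{t+1})\ge c\,|O_{t+1}-O_t|$$

for some $c>0$. Summing proves finite length. The limit is fixed by continuity.

**Part 2.** By (2), at a fixed point

$$DF=I+D^{-1}\operatorname{Hess}\phi,\qquad D=\operatorname{diag}\big(4r_i(1+\alpha_i)\big)\succ0.$$

This operator is self-adjoint for the inner product defined by $D$. At a global minimizer of $\phi$, its eigenvalues are at least $1$. Since $\mathcal M$ is connected and $F$ is analytic, the set where $DF$ is singular is therefore null. Elsewhere $F$ is a local diffeomorphism, so preimages of null sets are null.

Now consider a fixed point that is not second-order. There $DF$ has an eigenvalue above $1$. Split the tangent space as $E^+\oplus E^0$, according to whether the eigenvalues have modulus above $1$. Then $DF$ expands $E^+\ne\{0\}$ by a factor of at least some $\Lambda>1$. Work in a chart with the norm $\max(|y^+|_D,|y^0|_D)$. Choose a closed ball $U$ about the fixed point on which the nonlinear part of $F$ is $\eta$-Lipschitz, where $\Lambda-\eta>1+\eta$.

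Suppose that two distinct points have trajectories staying in $U$, and that their difference $y$ satisfies $|y^+|_D\ge|y^0|_D$. The next difference $\tilde y$ satisfies

$$|\tilde y^+|_D\ge(\Lambda-\eta)|y^+|_D,\qquad |\tilde y^0|_D\le(1+\eta)|y^+|_D.$$

By induction the differences are unbounded, a contradiction. Hence the closed set of points whose trajectories stay in $U$ meets each translate of $E^+$ at most once. It is null by Fubini's theorem.

The interiors of countably many such balls cover the fixed points that are not second-order. A trajectory converging to one of those points eventually enters one of the associated null sets. Its starting point thus lies in a countable union of null preimages.

**Part 3.** After flipping signs, assume that all opinions converge to $e$. Use coordinates $o_i=\mathcal N(e+y_i)$ with $y_i\perp e$. Constant $y$ are fixed, and

$$T:=DF(0)=(I+\operatorname{diag}(W\mathbf 1))^{-1}(I+W).$$

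For the weights $r_i(1+(W\mathbf 1)_i)$, the operator $T$ is self-adjoint. The quadratic forms of $T$ and $I-T$ are $\langle y,(I+W)y\rangle_r\ge0$ and $\mathcal E(y)$. So $T$ has norm $\varrho<1$ on the orthogonal complement of the constants, with $\varrho=(1+\lambda_2)/2$ in the stochastic case.

Let $\bar y$ be the projection of $y$ onto the constants. As $y\to0$, we have $F(y)=\bar y+T(y-\bar y)+o(|y-\bar y|)$. Thus $y_t-\bar y_t$ contracts by a factor $\varrho+o(1)$ at each step. Summing $|y_{t+1}-y_t|=O(|y_t-\bar y_t|)$ gives the rate. □

## C Proof of the Spectral Threshold Theorem

Set

$$\rho=\frac d{d+4},\qquad \nu=\frac{d(d+1)}{(d+2)(d+4)},\qquad\text{so that}\quad 2\kappa_d\nu=3\rho,\quad 2\kappa_d-2=\frac{d+4}{d+1}.$$

### C.1 Traceless fourth-order tensors

For a symmetric 4-tensor $S$, let $S'$ be the matrix $S'_{kl}=\sum_aS_{aakl}$. Let $H$ be the orthogonal projection onto the symmetric tensors with $S'=0$. For symmetric matrices $X,B$, averaging over the six placements of their indices gives

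$$|\operatorname{Sym}(X\otimes B)|^2=\tfrac16\big(|X|^2|B|^2+\langle X,B\rangle^2+4|XB|^2\big),$$

$$\operatorname{Sym}(X\otimes B)'=\tfrac16\big((\operatorname{tr}X)B+(\operatorname{tr}B)X+2XB+2BX\big).$$

Let $Z=\frac6{d+4}S'-\frac{3\operatorname{tr}S'}{(d+2)(d+4)}I$. The second formula gives $\operatorname{Sym}(I\otimes Z)'=S'$. As $\operatorname{Sym}(I\otimes Z)$ is orthogonal to the range of $H$, we get $HS=S-\operatorname{Sym}(I\otimes Z)$. Hence, for symmetric $S$ and $T$,

$$\langle HS,HT\rangle=\langle S,T\rangle-\frac6{d+4}\langle S',T'\rangle+\frac{3\operatorname{tr}S'\operatorname{tr}T'}{(d+2)(d+4)}.$$

Write $X\diamond B=H\operatorname{Sym}(X\otimes B)$, and note that $I\diamond B=0$. For a unit vector $o$ and a traceless symmetric $B$, put $P=oo^\top$, $h(o)=P\diamond P$ and $b=o^\top Bo$. Substitution in the last three displays yields

$$\langle h(o),h(\tilde o)\rangle=x^2-\frac{6x}{d+4}+\frac3{(d+2)(d+4)},\qquad x=\langle o,\tilde o\rangle^2,\tag{6}$$

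$$\langle h(o),X\diamond B\rangle=\langle R_B(o),X\rangle,\qquad R_B(o):=bP-\frac{bI+2PB+2BP}{d+4}+\frac{2B}{(d+2)(d+4)},\tag{7}$$

$$|P\diamond B|^2=\frac{d+3}{6(d+4)}|B|^2+\frac{2\rho}3|Bo|^2+\frac{\rho(d-2)}{6(d+2)}b^2.\tag{8}$$

If $X$ is also traceless, then

$$|X\diamond B|^2=\frac{|X|^2|B|^2}6+\Big(\frac16+\frac4{3(d+2)(d+4)}\Big)\langle X,B\rangle^2+\frac{2\rho}3|XB|^2+\frac{2|XB-BX|^2}{3(d+4)}.\tag{9}$$

In particular, (6) and (7) give

$$|h(o)|^2=\nu(1-1/d),\qquad \langle h(o),P\diamond B\rangle=\langle R_B(o),P\rangle=\nu b.\tag{10}$$

### C.2 An inequality for the Laplacian form

Fix a positive probability vector $\pi$. Put $m=\mathbb E_\pi P$, $X_i=P_i-m$ and $h_i=h(o_i)$. For a traceless symmetric $B$, define

$$Y_i=h_i-P_i\diamond B,\qquad \mathcal K_B(X)=3\rho|X|^2-4\rho\langle X,XB\rangle+2|X\diamond B|^2.$$

By (9), every traceless symmetric $X$ satisfies

$$\mathcal K_B(X)\ge\tfrac\rho3|3X-2XB|^2+\tfrac13|X|^2|B|^2.$$

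So $\mathcal K_B$ is positive definite on such matrices, and $\mathcal K_B(X)=|\mathcal TX|^2$ for an injective linear map $\mathcal T$.

**Lemma C.1.** *At a second-order fixed point, $\mathcal E(\mathcal TX)\le2\mathcal E(Y)$ for every traceless symmetric $B$.*

*Proof.* We have $\mathcal E(P)=\sum a_{ij}(1-x_{ij})$. By (6), $\mathcal E(h)=\sum a_{ij}(1-x_{ij}^2)-\frac6{d+4}\mathcal E(P)$. Thus (4) is equivalent to

$$3\rho\,\mathcal E(P)\le2\mathcal E(h).$$

At a fixed point, $o_i$ is an eigenvector of $\sum_jL_{ij}P_j=(A\mathbf 1)_iP_i-r_iM_i$. Its eigenvalue is $\sum_jL_{ij}x_{ij}$. With $b_i=o_i^\top Bo_i$, this gives

$$\sum_jL_{ij}\operatorname{tr}(P_iBP_j)=b_i\sum_jL_{ij}x_{ij}.$$

Terms depending on only one index vanish when summed against $L$. Equation (7) therefore yields

$$\mathcal E(h,P\diamond B)=\sum_{i,j}L_{ij}\Big(b_ix_{ij}-\frac4{d+4}\operatorname{tr}(P_iBP_j)\Big)=\rho\,\mathcal E(P,PB).$$

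Expanding $\mathcal E(Y)$, we obtain

$$2\mathcal E(Y)\ge3\rho\,\mathcal E(P)-4\rho\,\mathcal E(P,PB)+2\mathcal E(P\diamond B).$$

Replacing $P$ by $X=P-m$ does not change the right side, so it equals $\mathcal E(\mathcal TX)$. □

### C.3 An inequality for the second moments

**Lemma C.2.** *For every configuration and every $\pi$, there is a traceless symmetric $B$ such that $\mathbb E_\pi\mathcal K_B(X)\ge2\kappa_d\,\mathbb E_\pi|Y|^2$.*

*Proof.* **Step 1: Reduction to a quadratic.** Let $\mu=m-I/d$, and set

$$s_k=\operatorname{tr}\mu^k,\qquad q=\mathbb E_\pi|P\diamond\mu|^2,\qquad \sigma=|\mu\diamond\mu|^2.$$

Take $B=\gamma\mu$ with $\gamma\in\mathbb R$. Using $\mathbb E_\pi X^2=m-m^2$ and (10),

$$\mathbb E_\pi\mathcal K_B(X)=3\rho(1-\tfrac1d-s_2)-4\rho\gamma\big((1-\tfrac2d)s_2-s_3\big)+2\gamma^2(q-\sigma),$$

$$\mathbb E_\pi|Y|^2=\nu(1-\tfrac1d)-2\gamma\nu s_2+\gamma^2q.$$

Hence, with $C=2\sigma+\frac{d+4}{d+1}q$,

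$$\mathbb E_\pi\mathcal K_B(X)-2\kappa_d\mathbb E_\pi|Y|^2=-3\rho s_2+2\gamma(s_2+2\rho s_3)-\gamma^2C.\tag{11}$$

This vanishes if $\mu=0$. Otherwise $C>0$, and we put $\xi=s_3/s_2$ and $z=\xi+1/d$. Maximizing (11) over $\gamma$, it suffices to prove

$$(1+2\rho\xi)^2\ge3\rho\,C/s_2.\tag{12}$$

**Step 2: Eigenvalue inequalities.** We claim that

$$s_2\le z\le1-\frac1d,\qquad \frac{s_4}{s_2}\le\xi^2+\frac{s_2}d+\frac{z-s_2}2.\tag{13}$$

The eigenvalues $m_a$ of $m$ are nonnegative and sum to $1$. The first two inequalities follow from

$$s_2(z-s_2)=\langle m,\mu^2\rangle-\langle m,\mu\rangle^2=\sum_{a<b}m_am_b(m_a-m_b)^2\ge0,$$

$$s_2(1-\tfrac1d-z)=\langle\mu,m-m^2\rangle=\frac1d\sum_{a<b}(m_a-m_b)^2(1-m_a-m_b)\ge0.$$

For the third, $s_4-s_3^2/s_2-s_2^2/d$ is the squared distance from $\mu^2$ to $\operatorname{span}(I,\mu)$. It equals the squared distance from $m^2$ to $\operatorname{span}(I,m)$. It is therefore at most the squared distance from $m^2$ to $\operatorname{span}(m)$, which is

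$$\frac1{|m|^2}\sum_{a<b}m_a^2m_b^2(m_a-m_b)^2\le\tfrac12s_2(z-s_2),$$

because $m_am_b\le|m|^2/2$. This proves (13).

**Step 3: Conclusion.** In (8), use $(o^\top\mu o)^2\le|\mu o|^2$ and $\mathbb E_\pi|\mu o|^2=s_2z$ to obtain

$$\frac q{s_2}\le\frac{d+3}{6(d+4)}+\frac{\rho(5d+6)}{6(d+2)}z.$$

By (9), $\sigma=\big(\frac13+\frac4{3(d+2)(d+4)}\big)s_2^2+\frac{2\rho}3s_4$. Applying first the bound on $s_4$ and then $s_2\le z$ gives

$$\frac{2\sigma}{s_2}\le\frac{4\rho}3\xi^2+\frac{2\rho}3z+\frac{4(3d+8)}{3(d+2)(d+4)}s_2\le\frac{4\rho}3\xi^2+\frac{2(d+4)}{3(d+2)}z.$$

Combining these estimates,

$$\frac C{s_2}\le\frac{4\rho}3\xi^2+\frac{d+3+(9d+8)z}{6(d+1)}.$$

Since $1+4\rho\xi=\rho(1+4z)$, we conclude that

$$(1+2\rho\xi)^2-\frac{3\rho C}{s_2}\ge\rho\Big(1+4z-\frac{d+3+(9d+8)z}{2(d+1)}\Big)=\frac{\rho\,(d-1-dz)}{2(d+1)}\ge0.$$

This is (12). □

*Proof of Theorem 3.1.* Suppose that a second-order fixed point is not polarized. Let $\pi,\lambda_\pm$ satisfy (5), which extends coordinatewise to vector-valued functions. Take $B$ from Lemma C.2. Since $X$ has mean zero, Lemmas C.1 and C.2 give

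$$\lambda_-\mathbb E_\pi\mathcal K_B(X)\le\mathcal E(\mathcal TX)\le2\mathcal E(Y)\le2\lambda_+\mathbb E_\pi|Y|^2\le\frac{\lambda_+}{\kappa_d}\mathbb E_\pi\mathcal K_B(X).$$

Some $X_i$ is nonzero, so $\mathbb E_\pi\mathcal K_B(X)>0$ and $\lambda_+/\lambda_-\ge\kappa_d$. Thus $\kappa(W)\ge\kappa_d$, contrary to the hypothesis. The statement about trajectories follows from Theorem 2.1. □

## D Proof of the Sharpness Theorem

A spherical $t$-design is a finite family of unit vectors that averages every polynomial of degree at most $t$ exactly as the sphere does. Such designs exist for all $t$ and $d$ (Seymour & Zaslavsky, 1984). On a design, let $\mathcal H_\ell$ denote the restrictions of the spherical harmonics of degree $\ell$, and let $\Pi_\ell$ be the orthogonal projection onto $\mathcal H_\ell$. The spaces with $\ell\le t/2$ are mutually orthogonal. Here $\mathbb E$ denotes the uniform average over the design.

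### D.1 Stability of spherical designs

**Lemma D.1.** *Let $o_1,\dots,o_N\in\mathbb S^{d-1}$ be an 8-design. Let $W$ be a symmetric network acting on $\mathcal H_\ell$ as a scalar $\beta_\ell$ for $\ell=0,2,4$. Suppose that all eigenvalues of $W$ on $(\mathcal H_0+\mathcal H_2)^\perp$ are below $\beta_2$, and that*

$$\beta_0-\beta_4>\kappa_d(\beta_0-\beta_2)>0.$$

*Then $W$ fails in every dimension $d'\ge d$.*

*Proof.* The entries of $P-I_d/d$ lie in $\mathcal H_2$, so $M_i=\beta_2P_i+(\beta_0-\beta_2)I_d/d$. The design is therefore a fixed point, also when embedded in $\mathbb R^{d'}$. The form (3) splits into a part for directions inside $\mathbb R^d$ and one part for each additional coordinate. We show that $Q\le0$, with equality only for infinitesimal common rotations.

**Directions inside $\mathbb R^d$.** Here $Q(u)=\langle\dot P,(W-\beta_2I)\dot P\rangle_r$. Let $B=\mathbb E\dot P$, which is traceless, and let $R=R_B$. By (7), the entries of $R$ are contractions of $o^{\otimes4}$ with traceless symmetric tensors, so they lie in $\mathcal H_4$. Also, $R-bP$ has entries in $\mathcal H_0+\mathcal H_2$. Using (10),

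$$\|R\|^2=\mathbb E\langle R,bP\rangle=\nu\,\mathbb Eb^2=\frac{2\nu}{d(d+2)}|B|^2.$$

The identities $\operatorname{tr}\dot P_i=\langle P_i,\dot P_i\rangle=0$ and $P_i\dot P_i+\dot P_iP_i=\dot P_i$ give

$$\langle R,\dot P\rangle_r=-\frac{2(d+1)}{(d+2)(d+4)}|B|^2.$$

By Cauchy–Schwarz,

$$\|\Pi_0\dot P\|^2=|B|^2\le\frac{d+4}{2(d+1)}\|\Pi_4\dot P\|^2=(\kappa_d-1)\|\Pi_4\dot P\|^2.$$

The components in $\mathcal H_0$ and $\mathcal H_4$ thus contribute at most $[\kappa_d(\beta_0-\beta_2)-(\beta_0-\beta_4)]\,\|\Pi_4\dot P\|^2$ to $Q$. Hence $Q\le0$, and equality forces the entries of $\dot P$ to lie in $\mathcal H_2$.

In the equality case, write $\dot P_i=S(o_i)$ for a symmetric matrix $S$ of quadratic forms. The polynomial $|S-PS-SP|^2$ is nonnegative, has degree at most $8$, and vanishes on the design. It therefore vanishes on the sphere. Consequently $S=uo^\top+ou^\top$ on the sphere, with $u=So\perp o$. The quadratic form $S_{aa}=2o^{(a)}u^{(a)}$ vanishes where the coordinate $o^{(a)}$ does, so it is divisible by $o^{(a)}$. Hence $u=\Omega o$ for a fixed matrix $\Omega$, which is antisymmetric because $u\perp o$.

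**Additional coordinates.** Let $u_i=z_ie$ with $e\perp\mathbb R^d$ a unit vector, and put $f_i=z_io_i$. Then

$$\tfrac12Q(u)=\langle f,Wf\rangle_r-\Big(\beta_2+\frac{\beta_0-\beta_2}d\Big)\|z\|^2\le(\beta_0-\beta_2)\Big(|\mathbb E\,zo|^2-\frac{\|z\|^2}d\Big)\le0.$$

The last step is Bessel's inequality for the orthonormal functions $\sqrt d\,o^{(a)}$. Equality requires $z$ to be linear in $o$, which again gives a common rotation.

**An open invariant set.** The orbit $\mathcal O$ of the design under the orthogonal group of $\mathbb R^{d'}$ is a compact manifold of fixed points with a common energy $\phi_*$. We have shown that the Hessian is negative definite on its normal spaces. So $\mathcal O$ has a compact neighborhood $U$ that contains no polarized configuration and satisfies $\phi<\phi_*$ on $U\setminus\mathcal O$.

As $\eta\downarrow0$, the sets $U_\eta=\{O\in U:\phi(O)>\phi_*-\eta\}$ shrink to $\mathcal O$. For small $\eta$, the set $U_\eta$ is therefore open and $F(U_\eta)\subset U$. Lemma 2.2 then gives $F(U_\eta)\subset U_\eta$. □

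### D.2 Construction of the networks

*Proof of Theorem 3.2.* For part 1, take $W=c(\Pi_0+\beta\Pi_2)$ on an 8-design, where $\kappa_d<1/(1-\beta)<\kappa_d+\varepsilon$. The row sums equal $c$, so $W$ is a network for small $c>0$. It has $\kappa(W)\le1/(1-\beta)$, and Lemma D.1 applies.

For parts 2 and 3, let $G_\ell$ be the Gegenbauer polynomials of $\mathbb S^{d-1}$, normalized by $G_\ell(1)=1$. They satisfy $|G_\ell|\le1$ on $[-1,1]$. For a probability law $\zeta$ on $[0,1]$, put $\zeta_\ell=\int G_\ell\,d\zeta$. All indices $\ell$ below are even. We first exhibit laws with

$$1-\zeta_4=\kappa_d(1-\zeta_2),\qquad \zeta_4=\min_{\ell\ge2}\zeta_\ell<0<\zeta_2<1,\qquad \sup_{\ell\ge4}\zeta_\ell<\zeta_2.\tag{14}$$

**Dimension two.** Here $G_\ell(\cos\vartheta)=\cos\ell\vartheta$. Give $\vartheta$ the following density with respect to the uniform law on $[0,\pi/2]$:

$$1+\tfrac23\cos2\vartheta-\tfrac23\cos4\vartheta-\tfrac13\cos6\vartheta=\tfrac13(1+\cos2\vartheta)(5-4\cos^22\vartheta)\ge0.$$

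The law of $\cos\vartheta$ has $(\zeta_2,\zeta_4,\zeta_6)=(\frac13,-\frac13,-\frac16)$, and all later coefficients vanish.

**Dimension three.** Here the $G_\ell$ are the Legendre polynomials. Let $y=11.603\ldots$ be the positive root of $y^2+37y=564$. Define $0<a<b$ by $ab=y/23$ and $a^2+ab+b^2=37/23$, so that $a=0.572\ldots$ and $b=0.881\ldots$. The uniform law $\zeta$ on $[a,b]$ has second moment $37/69$ and fourth moment

$$\frac{(a^2+b^2)(a^2+ab+b^2)-a^2b^2}5=\frac{37(37-y)-y^2}{5\cdot23^2}=\frac7{23}.$$

It follows that $\zeta_2=7/23$ and $\zeta_4=-7/23$. Parseval's identity on $[0,1]$ gives $\sum_\ell(2\ell+1)\zeta_\ell^2=1/(b-a)<10/3$. So for $\ell\ge6$,

$$\zeta_\ell^2<\tfrac1{13}\big(\tfrac{10}3-1-14(\tfrac7{23})^2\big)<0.08<(\tfrac7{23})^2.$$

**Dimension four.** Here $G_\ell(\cos\vartheta)=\frac{\sin((\ell+1)\vartheta)}{(\ell+1)\sin\vartheta}$. The point mass at $1/\sqrt2$ has $\zeta_2=1/3$, $\zeta_4=-1/5$ and $|\zeta_\ell|=1/(\ell+1)$.

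**Making the inequality strict.** The right side of (6) equals $\nu(1-1/d)G_4(c)$ when $x=c^2$. Also, $(1-1/d)(1-G_2(c))=1-c^2$. Therefore

$$\nu(1-\tfrac1d)\big[1-G_4(c)-\kappa_d(1-G_2(c))\big]=(1-c^2)(c^2-\tfrac12).$$

Mix $\zeta$ with a small point mass at $c=0.9$. The resulting law $\tilde\zeta$ has $1-\tilde\zeta_4>\kappa_d(1-\tilde\zeta_2)$, and $\sup_\ell|\tilde\zeta_\ell-\zeta_\ell|$ can be made arbitrarily small.

**Passing to a finite network.** We use the addition and Funk–Hecke formulas (Atkinson & Han, 2012). If $n_\ell$ is the dimension of the harmonics of degree $\ell$, then $n_\ell G_\ell(\langle o,\tilde o\rangle)$ is their reproducing kernel for the uniform probability measure. Averaging such a harmonic over the unit vectors having inner product $c$ with $o$ gives $G_\ell(c)$ times its value at $o$.

Normalize $\langle o,\tilde o\rangle^{2n}$ to have spherical mean one, and expand it as $\sum_{\ell\le2n}t_{n,\ell}n_\ell G_\ell(\langle o,\tilde o\rangle)$. This kernel is positive semidefinite and Markov, so $t_{n,\ell}\in[0,1]$. It concentrates at $\tilde o=\pm o$, so $t_{n,\ell}\to1$ as $n\to\infty$. Applying the averaging above with $c\sim\tilde\zeta$ shows that

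$$w(s)=\sum_{\ell\le2n}\tilde\zeta_\ell\,t_{n,\ell}\,n_\ell G_\ell(s)\ge0\qquad\text{for }s\in[-1,1].$$

On a $4n$-design, set $w_{ij}=w(\langle o_i,o_j\rangle)/N$. Then $W=\sum_{\ell\le2n}\tilde\zeta_\ell t_{n,\ell}\Pi_\ell$ is symmetric and stochastic. Take the added mass small and then $n$ large. By (14), the hypotheses of Lemma D.1 hold, and $\lambda_2$ and $\lambda_N$ are arbitrarily close to $\zeta_2$ and $\zeta_4$. This proves parts 2 and 3. □

## E Proofs for Community Networks

### E.1 Networks near the mean-field model

We use a form of the Davis–Kahan bound. Let $T,\tilde T$ be rank-one projectors onto top eigenvectors of symmetric matrices $M,\tilde M$. If the two largest eigenvalues of $M$ differ by $\gamma>0$, then

$$|T-\tilde T|\le2|M-\tilde M|/\gamma.\tag{15}$$

Indeed, $\frac\gamma2|T-\tilde T|^2\le\langle M,T-\tilde T\rangle\le\langle M-\tilde M,T-\tilde T\rangle$.

*Proof of Theorem 4.1.* Let $\varepsilon$ be the norm of $W-W_\theta$, assumed sufficiently small. The positive constants $c$, which may change from line to line, and the constants in $O(\cdot)$ depend only on $\theta$ and $\pi_0$. At a second-order fixed point, put

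$$m=\mathbb EP,\qquad m_s=\mathbb E_sP,\qquad \bar M_s=(1-\theta)m+\theta m_s,\qquad v=\|P-m\|\le1.$$

Let $\ell_s$ be the top eigenvalue of $\bar M_s$, let $\gamma_s$ be its gap to the next eigenvalue, and let $Z_s=\ell_sI-\bar M_s\succeq0$. For $i\in B_s$, set $\Xi_i=M_i-\bar M_s$. Then $\Xi=(W-W_\theta)(P-m)$, so $\|\Xi\|\le\varepsilon v$.

By Lemma 2.1, $\alpha_i$ is the top eigenvalue of $M_i$. Thus

$$\|(\alpha_iI-M_i)-Z_s\|_{\rm op}\le2|\Xi_i|.\tag{16}$$

Evaluating at $o_i$ and averaging gives $\langle Z_s,m_s\rangle=O(\varepsilon)$.

Take $u_i=(I-P_i)y_i$ on $B_s$, with $|y_i|\le1$, and $u_i=0$ elsewhere. Since $\alpha_iI-M_i$ annihilates $o_i$, equations (3) and (16) turn $Q(u)\le0$ into

$$\big(\theta+(1-\theta)\pi_s\big)\,|\mathbb E_s\dot P|^2\le2\,\mathbb E_s[y^\top Z_sy]+O(\varepsilon).\tag{17}$$

**Step 1: Each $m_s$ has a large eigenvalue.** The $a_{ij}$ form a probability distribution. By (4) and Jensen's inequality, $(1-\phi)(1-2\phi)\le0$, so $\phi\ge1/2$. On the other hand, $\phi\le\sum_s\pi_s|m_s|^2+\varepsilon$. Hence some community $k$ has $\|m_k\|_{\rm op}\ge|m_k|^2\ge1/2-\varepsilon$.

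For every $s$ we have $\bar M_s\succeq(1-\theta)\pi_0m_k$, so $\ell_s\ge c$. Since $\bar M_s$ is positive semidefinite with trace one,

$$\|m_s\|_{\rm op}\ge\langle\bar M_s,m_s\rangle=\ell_s-O(\varepsilon)\ge c.$$

**Step 2: Each $\bar M_s$ has a gap.** Let $e$ be a top unit eigenvector of $m_s$. By Step 1, $m_s\succeq c\,ee^\top$, so $e^\top Z_se=O(\varepsilon)$. In the span of two leading eigenvectors of $\bar M_s$, choose a unit vector $f\perp e$. Then $f^\top Z_sf\le\gamma_s$. Taking the trace of $Z_s$ on $\operatorname{span}(e,f)$ shows that $y^\top Z_sy\le\gamma_s+O(\varepsilon)$ for all $y$ in this plane with $|y|\le1$.

Use $y_i=So_i$, where $S$ is either $ee^\top-ff^\top$ or $ef^\top+fe^\top$. In both cases $\langle S,\dot P_i\rangle=2|u_i|^2$. Put $t_i=\langle e,o_i\rangle^2+\langle f,o_i\rangle^2$. The two values of $|u_i|^2$ sum to $2t_i-t_i^2\ge\langle e,o_i\rangle^2$. For one choice of $S$, therefore, $\langle S,\mathbb E_s\dot P\rangle\ge\|m_s\|_{\rm op}\ge c$. Inequality (17) now gives $\gamma_s\ge c$.

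**Step 3: The gap exceeds $\theta$.** Let $T_s=v_sv_s^\top$ be the top eigenprojector of $\bar M_s$. By (15), $|P_i-T_s|=O(|\Xi_i|)$ on $B_s$. Hence

$$|m_s-T_s|\le\big(\mathbb E_s|P-T_s|^2\big)^{1/2}=O(\varepsilon v).\tag{18}$$

Let $n$ be a unit second eigenvector of $\bar M_s$, and use $y_i=\langle v_s,o_i\rangle n$. Then $y_i^\top Z_sy_i\le\gamma_s$, and

$$u_io_i^\top=(I-P_i)nv_s^\top P_i=nv_s^\top+O(|P_i-T_s|).$$

So $|\mathbb E_s\dot P|^2=2+O(\varepsilon)$, and (17) gives $\gamma_s\ge\theta+(1-\theta)\pi_s-O(\varepsilon)\ge\theta+c$.

**Step 4: The axes coincide.** The matrix

$$\bar M_s-\theta T_s=(1-\theta)m+\theta(m_s-T_s)$$

has top eigenprojector $T_s$ and gap $\gamma_s-\theta\ge c$. By (18), these matrices differ by $O(\varepsilon v)$ for different $s$. So (15) gives $|T_s-T_1|=O(\varepsilon v)$. Using (18) again,

$$v\le\|P-T_1\|=O(\varepsilon v).$$

For small $\varepsilon_0$ this forces $v=0$, which means that the configuration is polarized. Finally, $\lambda_2\le\theta+\varepsilon<1$, so all three parts of Theorem 2.1 apply. □

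### E.2 Sparse block models

*Proof of Corollary 4.1.* The energies of the networks in the statement differ only by positive factors and additive constants, and their forms $\mathcal E$ are proportional. By Theorem 2.1, it therefore suffices to check the hypotheses of Theorem 4.1 for $W=D^{-1}A_G$. Here $A_G$ is the adjacency matrix, $D$ is the degree matrix, and $r$ is proportional to the degrees.

Put $\theta=(1-\tau)/(1+(K-1)\tau)<1$. Let $B$ range over the $K$ communities, with weight $\omega_B=\theta$, and additionally over the full vertex set, with weight $\omega_B=1-\theta$. The expected adjacency matrix is $\bar A-pI$, where

$$\bar A=\Delta\sum_B\omega_B\mathbf 1_B\mathbf 1_B^\top/|B|.$$

Theorem 5.2 of Lei & Rinaldo (2015) applies to graphs with independent edges of probability at most $p$, where $Np\ge c_0\log N$ for a fixed $c_0>0$. It states that, with high probability, the adjacency matrix is within $O(\sqrt{Np})$ of its mean in operator norm. Hence

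$$\|A_G-\bar A\|_{\rm op}=O(\sqrt\Delta),\qquad |(D-\Delta I)\mathbf 1|=O(\sqrt{N\Delta}).$$

By the Chernoff bound, a given degree is at most $c(\Delta-p)$ with probability at most $\exp[-(\Delta-p)(1-c+c\log c)]$. This is $o(1/N)$ for small $c=c(\delta)>0$. So with high probability all degrees are at least $c\Delta/2$.

On these events,

$$\Big\|D^{-1/2}A_GD^{-1/2}-\sum_B\omega_Bz_Bz_B^\top\Big\|_{\rm op}=O(\Delta^{-1/2}),\qquad z_B=\sqrt{\Delta/|B|}\;D^{-1/2}\mathbf 1_B.$$

Moreover, $\operatorname{vol}B:=\mathbf 1_B^\top D\mathbf 1_B=(1+o(1))\Delta|B|$, and

$$\Big|z_B-\frac{D^{1/2}\mathbf 1_B}{\sqrt{\Delta|B|}}\Big|=\frac{|D^{-1/2}(\Delta I-D)\mathbf 1_B|}{\sqrt{\Delta|B|}}=O(\Delta^{-1/2}).$$

Thus $z_B$ is within $o(1)$ of the unit vector $y_B=D^{1/2}\mathbf 1_B/\sqrt{\operatorname{vol}B}$. Since $D^{1/2}W_\theta D^{-1/2}=\sum_B\omega_By_By_B^\top$, the norm of $W-W_\theta$ on $L^2(r)$ tends to zero. Also $\pi_s\to1/K$, so Theorem 4.1 applies with $\pi_0=1/(2K)$. The events used do not depend on $d$. □
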